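# Generalized entropies and escort probabilities classified by the heat theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized logarithm $\Lambda$ fixes a family of equilibrium distributions, but not the entropy or the constraint that produces them. We determine which escort probabilities $P_i\propto u(p_i)$ can be used in the constraint, without assuming any form for the entropy. For analytic $\Lambda$ and $u$ with positive derivatives, and five or more levels, an entropy that is stationary on the family exists if and only if $(a+\nu\Lambda)u'+\gamma\Lambda'u=\delta$ for constants that are not all zero. We obtain this entropy in closed form. Under a sign condition on $a+\nu\Lambda$ and regularity conditions at $p=0$ and $p=1$, it satisfies the first three Shannon–Khinchin axioms, and the equilibrium distributions are its unique constrained maxima. Among these solutions, the two principles linked by the Hanel–Thurner–Gell-Mann duality are exactly those of trace form. We then remove the escort ansatz. For systems with enough external controls we classify, locally near generic states, all smooth positive finite-parameter ensembles whose heat has an integrating factor, and all for which this factor is the inverse kinetic temperature (Boltzmann's orthodes). With two parameters, the first requirement forces the form $f(\alpha-\beta\epsilon)$ and the second forces a $q$-exponential.

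*maximum entropy | escort probabilities | superstatistics | orthodic ensembles*

---

Superstatistics [1] and related generalizations of statistical mechanics describe a system with levels $\epsilon_1,\dots,\epsilon_W$ by distributions
$$p_i=\mathcal E(\alpha-\beta\epsilon_i),\tag{1}$$
where $\mathcal E$ is the inverse of a generalized logarithm $\Lambda$. To derive Eq. (1) from a maximum entropy principle, one needs an entropy $S$ and a rule for averaging. An escort function $u$ supplies the rule,
$$P_i=\frac{u(p_i)}{Z},\qquad Z=\sum_j u(p_j),\tag{2}$$
and the functional to be varied is
$$\Phi[p]=S[p]-\alpha'\Big(\sum_ip_i-1\Big)-\beta'\Big(\sum_iP_i\epsilon_i-U\Big).\tag{3}$$

Let $S$ be a nonconstant $C^2$ function on the open simplex. We say that $(S,u)$ *generates* $\Lambda$ if, for every spectrum, each positive distribution (1) with $\beta\ne0$ is a stationary point of $\Phi$ for suitable multipliers. One also wants the first three Shannon–Khinchin (SK) axioms: $S$ should depend continuously on $p$ alone, be largest at the uniform distribution, and ignore levels of probability zero.

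Three constructions are known for a general $\Lambda$.

- The HT approach [2, 3] uses $u(p)=p$ and the trace form $S=\sum_is(p_i)$ with $s'=-\Lambda$.
- The TS approach [4] uses a trace form with
$$s'=-\frac{\Lambda}{1+\nu\Lambda},\qquad u=p+\nu s.\tag{4}$$
- Information geometry uses the Naudts escort $u=1/\Lambda'$ [5], with $S=-\sum_iP_i\Lambda(p_i)$ [6, 7].

Hanel, Thurner and Gell-Mann argued that the first two exhaust the possibilities for trace-form entropies [8]. They then built a theory of generalized logarithms on the duality $1/\Lambda_{TS}-1/\Lambda_{HT}=\nu$ between them [9]; see [10] for a recent review. Later work allows an arbitrary $u$ and gives sufficient conditions for a Hessian or conformally Hessian geometry, namely constant $Z$ or $u\propto1/\Lambda'$ [11, 12]. To our knowledge, no necessary and sufficient condition for the existence of an entropy has been given.

Behind this lies an older question. Boltzmann asked which ensembles are *orthodes*, meaning that heat divided by the kinetic temperature is an exact differential [13]. His examples were the canonical and microcanonical ensembles. Campisi and Bagci added the Tsallis ensembles [14], and Campisi constructed an orthode from an arbitrary profile [15]. Gao proved a converse for densities proportional to a function of the energy and the thermodynamic temperature [16]. Integrability of heat has also been related to entropy maximization [17] and imposed on level populations [18].

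We treat both questions by one method. First we find all escorts that generate a given analytic $\Lambda$, compute their entropies, and prove global maximality under a sign condition and endpoint conditions. Then we classify locally all smooth positive finite-parameter ensembles that have an entropy, and all that are orthodes, for systems with enough controls. The closest mathematical analogue we know is the characterization of integrable consumer demand with price aggregators [19, 20]. Formal statements and proofs are in the supporting information.

## The escort equation

Let $\Lambda'>0$, $u>0$ and $u'>0$ on $(0,1)$. No normalization of $\Lambda$ is needed, because an increasing affine change of $\Lambda$ preserves the family (1). Put $\theta_i=\Lambda(p_i)$ and
$$m=\sum_iP_i\theta_i,\qquad C=\sum_i\int^{p_i}u(x)\Lambda'(x)\,dx.\tag{5}$$
The heat $\omega=\sum_i\epsilon_i\,dP_i$ equals $-\eta/\beta$, where
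$$\eta=\sum_i\theta_i\,dP_i=dm-\frac{dC}{Z}.\tag{6}$$

Every positive $p$ has the form (1) for some spectrum. Hence $(S,u)$ generates $\Lambda$ exactly when $dS$ is everywhere a multiple of $\eta$. The right side of Eq. (6) has no integrating factor if $m$, $C$ and $Z$ vary independently, so an entropy requires a relation among them.

For analytic $\Lambda,u$ and $W\ge5$, Theorem 1 shows that an entropy exists if and only if
$$\boxed{(a+\nu\Lambda)\,u'+\gamma\,\Lambda'u=\delta}\tag{7}$$
for constants $(a,\nu,\gamma,\delta)\ne0$. We call this the *escort equation*. Write
$$\ell(\theta)=a+\nu\theta,\qquad\kappa=\gamma-\nu .$$
Integrating Eq. (7) and summing over the levels gives the relation
$$\ell(m)Z+\kappa C=\delta_W,\tag{8}$$
with a constant $\delta_W$.

## The functional form of the entropies

We call a solution of Eq. (7) *proper* if:

- $\Lambda$ and $u$ are $C^1$ on $(0,1]$, with positive derivatives;
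- $u(0+)=0$ and $\int_0^1u\Lambda'\,dx<\infty$;
- either $\ell(\Lambda)>0$ on $(0,1]$, or $\ell\equiv0$.

For $a=1$ and $\gamma=0$, the last condition excludes a pole in Eq. (4). It is the counterpart of the restriction $\nu_-\le\nu\le\nu_+$ in [9].

For a proper solution we start the integral in Eq. (5) at zero. The entropy is
$$S=\rho(m)\,C-\delta\int^m\frac{\rho(\theta)}{\ell(\theta)}\,d\theta,\qquad\rho=\ell^{\kappa/\nu},\tag{9}$$
with a fixed lower limit. For $\nu=0$ read $\rho=e^{\kappa\theta/a}$, and for $\ell\equiv0$ read $S=-m$. If $\nu\kappa\ne0$, then up to an additive constant
$$S=-\frac1\kappa\Big[\sum_iu(p_i)\Big]^{1-\gamma/\nu}\Big[\sum_i\big(a+\nu\Lambda(p_i)\big)u(p_i)\Big]^{\gamma/\nu}.\tag{10}$$
The typical entropy is thus a product of powers of two traces.

Although these functionals are not evidently concave, every proper solution gives a true maximum principle. Theorem 2 shows that $S$ satisfies the first three SK axioms for all $W$, and that Eq. (1) is its unique constrained maximum.

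Proper solutions are plentiful. Suppose that $\Lambda$ is strictly concave, as it is whenever $\mathcal E$ is a superposition of exponentials. For every $\gamma>0$ and every $\nu$ with $\inf(1+\nu\Lambda)>0$, the function
$$u_{\nu,\gamma}(p)=\frac1{y(p)}\int_0^p\frac{y(x)\,dx}{1+\nu\Lambda(x)},\qquad y=(1+\nu\Lambda)^{\gamma/\nu},\tag{11}$$
is a proper solution, with $y=e^{\gamma\Lambda}$ for $\nu=0$. The HT and TS escorts appear as $\gamma\to0$, and the Naudts escort appears as $\gamma\to\infty$.

For analytic proper solutions and $W\ge5$, the entropy can be of trace form exactly when Eq. (7) holds with $\gamma=0$ (Theorem 3). This proves the assertion of [8] in this class and identifies its scope.

## Ensembles that possess an entropy

We now drop Eqs. (1) and (2). Let $H(x,v)$ be a Hamiltonian on a space with measure $dx$, depending on $n$ external controls $v$. A discrete spectrum corresponds to the counting measure, with the levels as controls.

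A *$k$-parameter ensemble* has two ingredients. The first is a smooth positive function $F(\epsilon,\lambda)$, where $\epsilon$ ranges over an open interval containing all energies and $\lambda$ over an open set $\Omega\subset\mathbb R^k$. The second is an $(n+1)$-dimensional submanifold $M$ of *states* $(v,\lambda)$ on which $P=F(H,\lambda)$ is normalized. Apart from normalization, the conditions that define $M$ are arbitrary. The heat is the form $\omega=\int H\,dP\,dx$ on $M$.

Write $F_b=\partial F/\partial\lambda_b$. For a function $\psi$ of the energy, define the vector
$$[\psi]=\int\psi(H)\,\nabla_vH\,dx\in\mathbb R^n.$$
We make three assumptions.

- **(A1) No redundant parameters.** For each $\lambda$, the function $F$ is nonconstant in $\epsilon$, and $F_1,\dots,F_k$ are linearly independent functions of $\epsilon$. The map $\lambda:M\to\Omega$ is a submersion.
- **(A2) Enough controls.** On a dense set of states, $\psi\mapsto[\psi]$ is injective on the span of $F,\ F_\epsilon,\ \epsilon F_\epsilon,\ F_1,\dots,F_k$.
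- **(A3) Convergence.** The integrals below converge, depend smoothly on $(v,\lambda)$, and may be differentiated under the integral sign.

Some condition like (A2) is necessary, since for $n=1$ every nonvanishing heat form has a local integrating factor. For $W$ adjustable levels and $F$ analytic in $\epsilon$, (A2) follows from (A1) once $W\ge2k+2$. We call a state *regular* if $\omega\ne0$ there and the vectors $[F_b]$ are independent. Regular states are open and dense.

Theorem 4 shows that $\omega=T\,dS$ near a regular state if and only if two conditions hold. First, in suitable parameters,
$$F=f(\theta;\mu),\qquad\theta=\alpha-\beta\epsilon,\qquad\beta>0,\quad\mu\in\mathbb R^{k-2}.\tag{12}$$
The affine transformation group found in [8] for the HT and TS entropies is therefore forced by the existence of any entropy.

Second, $M$ must be determined by a few collective variables. Let $g$ be a primitive of $f$ in $\theta$, vanishing at $-\infty$ if the measure is infinite, and put
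$$A=\int(\theta f-g)\,dx,\qquad\Gamma_j=\int\frac{\partial g}{\partial\mu_j}\,dx.\tag{13}$$
Then $M$ must be given by normalization together with
$$A+\sum_{j\in J}\mu_j\Gamma_j=h,\qquad\Gamma_j=-\frac{\partial h}{\partial\mu_j}\ \ (j\notin J),\qquad\mu_j=\frac{\partial h}{\partial\Gamma_j}\ \ (j\in J).\tag{14}$$
Here $J\subset\{1,\dots,k-2\}$, and $h$ is an arbitrary smooth function of $S$, $(\mu_j)_{j\notin J}$ and $(\Gamma_j)_{j\in J}$, with $h_S\ne0$. The first equation defines $S$, and $T=-h_S/\beta$.

For $k=2$ the entropy is a function of $A$. If $f$ is increasing, $-A$ is the HT entropy with $\Lambda=f^{-1}$. For such ensembles, the generalized logarithm and the trace form both follow from the heat theorem.

## Boltzmann's orthodes

Let the energy interval be unbounded above. The kinetic temperature is
$$\tau=\int dx\int_{H(x,v)}^\infty F(\epsilon,\lambda)\,d\epsilon.\tag{15}$$
For a classical Hamiltonian, integration by parts identifies $\tau$ with twice the mean kinetic energy per degree of freedom [15]. The ensemble is an orthode if $\omega/\tau$ is closed.

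Under (A1)–(A3), this forces a third symmetry: the family must be invariant under rescaling of $F$. A $q$-exponential, $F=(1+r\theta)^{1/r}$ with $r=1-q$, absorbs a rescaling into $\alpha$ and $\beta$. No other profile does. The $q$-exponentials, including $e^\theta$ at $q=1$, are consequently the only two-parameter orthodes.

Every other profile needs a separate partition function,
$$F=\frac{f(\theta;\mu)}{Z},\qquad\mu\in\mathbb R^{k-3}.\tag{16}$$
Put $g=\int_{-\infty}^\theta f$, $m=\int\theta P\,dx$, $C=\int g\,dx$ and $C_j=\int\partial_{\mu_j}g\,dx$. Then
$$\tau=\frac{C}{\beta Z},\qquad\frac\omega\tau=d\log C-\frac ZC\,dm-\sum_j\frac{C_j}{C}\,d\mu_j.\tag{17}$$
Regard $(m,\mu)$ as positions and $(Z/C,\,C_j/C)$ as momenta. Near a regular state, the orthodes are exactly the ensembles obtained by confining these variables to a Lagrangian submanifold (Theorem 5). For $k=3$ this means any curve in the $(m,Z/C)$ plane. Campisi's orthodes [15] correspond to the single line $m=0$.

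## Examples

**Example 1 - The known principles:** The HT, TS and Naudts escorts solve Eq. (7) with $(a,\nu,\gamma,\delta)$ equal to $(1,0,0,1)$, $(1,\nu,0,1)$ and $(0,0,1,1)$, respectively. For $\Lambda=(p^{1-q}-1)/(1-q)$, the usual escort $u=p^q$ [21] solves two equations at once: $\Lambda'u=1$ and $(1+(1-q)\Lambda)u'=q$. Thus it is both a TS escort and the Naudts escort.

**Example 2 - Another entropy for the Boltzmann distribution:** Take $\Lambda=\log$ and $u=p/(1-\log p)$. This is a proper solution with constants $(1,-1,-1,1)$. Equations (8) and (9) give
$$S=\sum_i\int_0^{p_i}\frac{dx}{1-\log x}\;-\;\log\sum_i\frac{p_i}{1-\log p_i}.$$
This functional satisfies the first three SK axioms. Its unique maximum under the escort constraint is $p_i\propto e^{-\beta\epsilon_i}$. Since $1/u'$ is not affine in $\log p$, it is not a function of a trace-form entropy for $W\ge5$.

**Example 3 - A superstatistical orthode:** Let $f(\theta)=\int\varphi(b)e^{b\theta}\,db$, where $\varphi\ge0$ has compact support in $(0,\infty)$ and weight on both sides of $b=1$. Choose the curve $Z/C=1$. If $Z_0$ is the ordinary partition function, then
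$$e^{-\alpha}(Z-C)=\int\varphi(b)\,(1-1/b)\,e^{(b-1)\alpha}Z_0(b\beta)\,db .$$
This increases strictly from $-\infty$ to $\infty$ with $\alpha$, so $Z=C$ determines $\alpha$ uniquely. By Eq. (17), the resulting ensemble is an orthode with $\tau=1/\beta$ and $S=\beta U+\log Z-\alpha$, where $U$ is the mean energy.

## Discussion

In the analytic setting, Eq. (7) lists all the ways to obtain a given generalized logarithm from a variational principle with an escort constraint. The duality of [9] acts within the part $\gamma=0$ of this list. All members predict the same distributions $p$, so a choice among them requires information about averages or temperature.

Boltzmann's criterion is one such requirement, and it is restrictive. Among analytic proper solutions with $W\ge5$, it holds exactly when Eq. (7) is satisfied with $\delta=0$, that is, when $P$ is a $q$-exponential (Theorem 6). Trace form and kinetic temperature thus correspond to the vanishing of two different coefficients of one equation.

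The results have two main limits. If $a+\nu\Lambda$ changes sign, we construct an entropy that is stationary at Eq. (1), but we do not decide whether it is maximal there. The classifications in Theorems 4 and 5 are local and concern smooth positive densities, so they do not cover the microcanonical ensemble or densities with a cutoff.

## Supporting Information

We use one elementary fact repeatedly. If $r$ analytic functions on an interval are linearly independent, the determinant of their values at $r$ points is a nonzero analytic function of those points. It is therefore nonzero on a dense open set.

**Theorem 1.** *Let $\Lambda,u$ be real-analytic on $(0,1)$, with $\Lambda'>0$, $u>0$ and $u'>0$, and let $W\ge5$. There is an $S$ such that $(S,u)$ generates $\Lambda$ if and only if Eq. (7) holds with constants that are not all zero. In that case $S$ can be chosen with $dS=-t\eta$, $t>0$. Away from the uniform distribution, every other choice is locally a function of this one.*

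**Proof of Theorem 1.** If $dP$ annihilates a tangent vector, then $u'(p_i)\,dp_i=P_i\,dZ$ for all $i$. All $dp_i$ then have the same sign, so they vanish. Thus $p\mapsto P$ is a local diffeomorphism, and $\eta$ vanishes only at the uniform distribution.

Suppose that $(S,u)$ generates $\Lambda$. On a nonempty open set we have $dS=-t\eta\ne0$, and hence $\eta\wedge d\eta=0$. With $B=mZ=\sum_i(\Lambda u)(p_i)$, Eq. (6) gives
$$\eta\wedge d\eta=Z^{-3}\,dB\wedge dZ\wedge dC .$$
Since $\sum_idp_i=0$ on the simplex, the $4\times W$ matrix with rows
$$(\Lambda u)'(p_i),\qquad u'(p_i),\qquad(u\Lambda')(p_i),\qquad1\tag{18}$$
has rank at most three on that open set. For $W\ge5$, the variables $p_1,\dots,p_4$ are independent. The four functions in Eq. (18) are therefore linearly dependent, which is Eq. (7).

Conversely, Eq. (7) reads $(\ell(\Lambda)u)'+\kappa u\Lambda'=\delta$, which gives Eq. (8). There are three cases.

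*(i) $\ell(m)$ never vanishes.* Choose $\rho>0$ with $\ell\rho'=\kappa\rho$, and define $S$ by Eq. (9) with $\delta_W$ in place of $\delta$. By Eq. (8),
$$dS=\rho\,dC+\frac{\rho\,(\kappa C-\delta_W)}{\ell(m)}\,dm=\rho\,(dC-Z\,dm)=-\rho Z\eta .$$

*(ii) $\ell\equiv0$.* Then $\gamma\ne0$, so $C$ is constant. The function $S=-m$ satisfies $dS=-\eta$.

*(iii) $\ell\not\equiv0$, and $\ell(m)$ vanishes somewhere.* Then $\nu\ne0$ and $\ell(\Lambda)$ has a zero. Also $\gamma\ne0$, since otherwise evaluation at that zero would give $\delta=0$ and $\ell(\Lambda)u'\equiv0$.

If $\kappa\ne0$, Eq. (8) gives $\kappa\eta=\gamma\,dm+\ell(m)\,dZ/Z$. Hence
$$S=-\frac{\gamma}{\nu\kappa}\,\ell(m)Z^{\nu/\gamma}\qquad\text{satisfies}\qquad dS=-Z^{\nu/\gamma}\eta .$$
If $\kappa=0$, the constant $\ell(m)Z$ must be zero. Then $m$ is constant, and $S=C$ satisfies $dS=-Z\eta$.

Finally, the differential of any other entropy is a multiple of $dS$, which is nonzero away from the uniform distribution. ∎

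**Theorem 2.** *For a proper solution of Eq. (7), the entropy (9) satisfies the first three SK axioms. For every $W$, every spectrum and every $U$ with $\min_i\epsilon_i<U<\max_i\epsilon_i$, it has a unique maximizer subject to $\sum_iP_i\epsilon_i=U$. The maximizer has the form (1), with $\mathcal E(\theta)=0$ for $\theta\le\Lambda(0+)$. Conversely, every positive distribution (1) is the unique maximizer at its own value of $U$.*

**Proof of Theorem 2.** *Boundary behavior.* We have $\Lambda u\to0$ at zero. This is clear if $\Lambda(0+)$ is finite. Otherwise regard $u$ as an increasing function of $\theta$, integrable at $-\infty$, and use $|\theta|u/2\le\int_\theta^{\theta/2}u\to0$.

Thus $Z$, $mZ$ and $C$ are sums of continuous functions that vanish at zero, and $m\in\Lambda((0,1])$. It follows that $S$ is continuous on the closed simplex and ignores empty levels. Integrating Eq. (7) from zero gives $\delta_W=\delta$. By the computations in cases (i) and (ii) above, $dS=-t\eta$ with $t>0$ in the interior of every face.

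*Escort coordinates.* Given $P$, the sum $\sum_iu^{-1}(ZP_i)$ increases strictly from $0$ to at least $1$ as $Z$ runs from $0$ to $u(1)/\max_iP_i$. Hence $p\mapsto P$ is a continuous bijection of the closed simplex, and so a homeomorphism. As in Theorem 1, it is a $C^1$ diffeomorphism in the interior of each face.

*Behavior on segments.* Let $P(z)$, $0\le z\le1$, be a nonconstant affine segment. Its interior lies in the interior of one face, and we sum over the levels of that face. Dots denote $d/dz$. Put
$$e=\sum_i\theta_i\dot P_i,\qquad\xi_i=\dot\theta_i,\qquad w_i=\frac{u'(p_i)}{\Lambda'(p_i)},\qquad Q=\sum_iw_i\xi_i^2>0,$$
and abbreviate $u_i=u(p_i)$, $\ell_i=\ell(\theta_i)$. Then
$$\dot S=-te,\qquad\dot Z=\sum_iw_i\xi_i,\qquad\dot C=\sum_iu_i\xi_i .$$
Normalization gives $\sum_i\xi_i/\Lambda'(p_i)=0$, so $\xi$ has entries of both signs. Since $\dot P_i=(w_i\xi_i-P_i\dot Z)/Z$ is constant,
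$$Z^2\dot e=QZ-\dot C\dot Z.\tag{19}$$

We claim that $\dot e>0$ wherever $e=0$. At such a point $\sum_i(\theta_i-m)w_i\xi_i=0$, so $\sum_i\ell_iw_i\xi_i=\ell(m)\dot Z$. The escort equation says that $\ell_iw_i+\gamma u_i=\delta/\Lambda'(p_i)$. Multiplying by $\xi_i$ and summing gives
$$\ell(m)\dot Z+\gamma\dot C=0.\tag{20}$$
Four cases cover all possibilities.

- If $\ell\equiv0$, then $\dot C=0$.
- If $\ell>0$ and $\gamma\ge0$, then $\dot C\dot Z=-\gamma\dot C^2/\ell(m)\le0$.
- If $\ell>0$, $\gamma<0$ and $\delta\ge0$, then $|\gamma|u_i\le\ell_iw_i$. By Eq. (20) and the Cauchy–Schwarz inequality,
$$\dot C\dot Z=\frac{|\gamma|\dot C^2}{\ell(m)}<\frac{|\gamma|Q}{\ell(m)}\sum_i\frac{u_i^2}{w_i}\le\frac{Q}{\ell(m)}\sum_i\ell_iu_i=QZ .$$
- If $\ell>0$, $\gamma<0$ and $\delta<0$, then $\ell_iw_i\le|\gamma|u_i$, and
$$\dot C\dot Z=\frac{\big(\sum_i\ell_iw_i\xi_i\big)^2}{|\gamma|\ell(m)}<\frac{Q\sum_i\ell_i^2w_i}{|\gamma|\ell(m)}\le QZ .$$

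Both uses of Cauchy–Schwarz are strict, because $\xi$ changes sign while $u_i/w_i$ and $\ell_i$ are positive. Equation (19) now proves the claim.

Therefore $e$ has at most one zero in $(0,1)$, where it passes from negative to positive. Along every segment, $S$ first increases strictly and then decreases strictly, either part possibly being empty.

*Maximizers.* The set $K=\{P:\sum_iP_i\epsilon_i=U\}$ is compact and convex, so $S$ has exactly one maximizer on it. At a positive distribution of the form (1), $e$ vanishes along every segment in $K$ through that point. It is therefore the maximizer. At the uniform distribution, $e$ vanishes along every segment in the simplex, which proves the second SK axiom.

Now let $P$ be the maximizer, and let $P'\ne P$ be a strictly positive point of $K$. On the open segment from $P$ to $P'$ we have $e>0$. If $\Lambda(0+)=-\infty$ and some $P_i=0$, then $e\to-\infty$ as $z\to0$, which is impossible. So all $\theta_i$ are finite at $P$, with $\theta_i=\Lambda(0+)$ on empty levels, and
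$$\sum_i\theta_i(P_i'-P_i)\ge0 .$$
By density this holds for all $P'\in K$. Linear programming duality gives $\alpha,\beta$ with $\theta_i\ge\alpha-\beta\epsilon_i$, and equality wherever $P_i>0$. This is Eq. (1). ∎

**Theorem 3.**

*(a) Let $\Lambda\in C^1((0,1])$ have a positive, strictly decreasing derivative. If $\gamma>0$ and $\inf(1+\nu\Lambda)>0$, then $u_{\nu,\gamma}$ is a proper solution with $a=\delta=1$. Pointwise, $u_{\nu,\gamma}$ tends to the escort (4) as $\gamma\to0$, and $\gamma u_{\nu,\gamma}\to1/\Lambda'$ as $\gamma\to\infty$.*

*(b) An escort can satisfy two nonproportional equations (7) only if $\mathcal E'$ is an affine function times a power or exponential of an affine function. Outside this case, the $u_{\nu,\gamma}$ are proportional neither to each other nor to the HT, TS or Naudts escorts.*

*(c) Let $u$ be a proper solution, with $\Lambda,u$ analytic on $(0,1)$, and let $W\ge5$. A function of a $C^2$ trace-form entropy generates $\Lambda$ together with $u$ if and only if $u$ satisfies an equation (7) with $\gamma=0$. Up to a shift of $\Lambda$ and a rescaling of $u$, these are the HT and TS escorts.*

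**Proof of Theorem 3.** (a) Write $\ell$ for $1+\nu\Lambda$. We have $y'=\gamma\Lambda'y/\ell>0$, so differentiation of Eq. (11) gives Eq. (7). Also $0<u(p)\le p/\inf\ell$. Moreover,
$$\gamma u(p)=\int_0^p\frac1{\Lambda'(x)}\,\frac{dy(x)}{y(p)}<\frac1{\Lambda'(p)},$$
so $\ell u'=1-\gamma\Lambda'u>0$. As $\gamma\to\infty$, the measure $dy/y(p)$ tends to a unit mass at $p$. The limit $\gamma\to0$ follows from dominated convergence.

It remains to show that $u\Lambda'$ is integrable. If $\nu>0$, then $\Lambda$ is bounded and this is clear. If $\nu\le0$, then $\ell$ is nonincreasing, and Eq. (11) gives $0<\ell u\le p$. Since $\kappa>0$, integrability follows from $\kappa u\Lambda'=1-(\ell u)'$.

(b) In the variable $\theta$, Eq. (7) reads $\ell u_\theta+\gamma u=\delta\mathcal E'$. Two nonproportional equations combine to a nontrivial equation $\tilde\ell u_\theta+\tilde\gamma u=0$. Here $\tilde\gamma\ne0$, because $u_\theta>0$. Thus $u_\theta$ is a multiple of a power or exponential of an affine function.

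The original equations cannot both have $\delta=0$, since $\gamma$ could then be eliminated as well. One with $\delta\ne0$ gives $\delta\mathcal E'=(\ell-\gamma\tilde\ell/\tilde\gamma)u_\theta$, as claimed.

(c) Note that $Z\eta=\sum_i(\theta_i-m)u'(p_i)\,dp_i$. Suppose that a function of $\sum_is(p_i)$ generates $\Lambda$. Then on a nonempty open set
$$s'(p_i)=t_0(p)+t_1(p)\,(\Lambda(p_i)-m)\,u'(p_i)\quad\text{for all }i,\qquad t_1\ne0 .$$
Assume that $1,u',\Lambda u'$ are linearly independent. On a smaller open set, the equations for $i=1,2,3$ determine $t_1$ and $t_1m$. Hence $m$ depends only on $p_1,p_2,p_3$ there, and $(\partial_4-\partial_5)m=0$.

By analyticity and symmetry, $m$ is constant on the open simplex, and by continuity on its closure. But $m=\Lambda(1)$ at a vertex and $m=\Lambda(1/W)$ at the center. So the three functions are dependent, which is Eq. (7) with $\gamma=0$.

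Conversely, let $\gamma=0$. Shift $\Lambda$ so that it vanishes at an interior point, and rescale $u$, to obtain $u'=1/(1+\nu\Lambda)$. Then $s=-\int_0^p\Lambda u'$ satisfies Eq. (4), and $Z\eta=-(1+\nu m)\,d\sum_is(p_i)$ with $1+\nu m>0$. ∎

The next two proofs use a dimension count.

**Lemma.** *Let $\Pi:\mathcal N\to\mathbb R^N$ be a submersion, and let $M\subset\mathcal N$ be a submanifold of codimension $c$. If $\Pi|_M$ has rank at most $N-c$ everywhere, then locally $M=\Pi^{-1}(\Sigma)$ for a submanifold $\Sigma$ of dimension $N-c$.*

**Proof.** The rank is also at least $N-c$, so it is constant. The local image $\Sigma$ is therefore a submanifold. Its preimage contains $M$ and has the same dimension. ∎

**Theorem 4.** *Assume (A1)–(A3). Regular states are open and dense. Near a regular state, $\omega=T\,dS$ with smooth $S$ and $T\ne0$ if and only if $k\ge2$, $F$ has the form (12) in suitable local coordinates on $\Omega$, and $M$ is given locally by normalization and Eq. (14). For $W\ge2k+2$ adjustable levels and $F$ analytic in $\epsilon$, (A2) follows from (A1).*

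**Proof of Theorem 4.** For the last statement, fix $\lambda$. The states with this $\lambda$ form a manifold of dimension $W+1-k\ge k+3$, so near each of them some $k+3$ levels vary independently. Since $[\psi]=(\psi(\epsilon_i))_i$, the determinant fact above gives (A2).

In general, $\omega=d\int HP\,dx-[F]\cdot dv$. At fixed $\lambda$ the form $[F]\cdot dv$ is closed, so
$$d\omega=\sum_b([F_b]\cdot dv)\wedge d\lambda_b.\tag{21}$$
At a given state, let $V\subset\mathbb R^n$ be the space of tangent vectors to $M$ with $d\lambda=0$. Then $\dim V^\perp=k-1$. Let $L$ be the span of the vectors $[F_b]$.

By (A1) and (A2), $\dim L=k$ on an open dense set. If $\omega$ vanished on an open set, Eq. (21) would give $L\subset V^\perp$ there, which is impossible. Thus regular states are open and dense.

*Symmetries of the family.* Suppose that $\omega=T\,dS$, and put $\sigma=d\log|T|$, so that $d\omega=\sigma\wedge\omega$. Work at a state where the injectivity in (A2) holds. Contracting Eq. (21) with $w\in V$ gives
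$$\sum_b([F_b]\cdot w)\,d\lambda_b=\sigma(w)\,\omega-\omega(w)\,\sigma.\tag{22}$$
The left side vanishes on $V$. Hence $\sigma|_V$ and $\omega|_V$ span a space $D$ of dimension at most one.

The $d\lambda_b$ are independent on $M$, so Eq. (22) also shows that restriction to $V$ maps $L$ into $D$. The kernel $L\cap V^\perp$ has dimension at least $k-1$. Therefore $V^\perp\subset L$, and $L$ maps onto $D$. Consequently,
$$\text{every vector whose restriction to }V\text{ lies in }D\text{ belongs to }L.\tag{23}$$

Normalization gives $[F_\epsilon]|_V=0$, and the definition of heat gives $[\epsilon F_\epsilon]|_V=\omega|_V$. By (23) and (A2), the functions $F_\epsilon$ and $\epsilon F_\epsilon$ lie in the span of the $F_b$.

This holds for a dense set of nearby $\lambda$. The coefficients can be computed from $k$ fixed energies at which the matrix of values of the $F_b$ is invertible. They are therefore smooth, and the relations extend to all nearby $\lambda$. We obtain vector fields $X,Y$ on a neighborhood in $\Omega$ with
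$$XF=F_\epsilon,\qquad YF=\epsilon F_\epsilon .$$

These fields are pointwise independent, because $F$ is nonconstant. In particular, $k\ge2$. Also $(XY-YX)F=-F_\epsilon$, so $XY-YX=-X$ by (A1). Flowing from a transversal gives coordinates $(\alpha,\beta,\mu)$, $\beta>0$, in which $X=-\beta\partial_\alpha$ and $Y=\beta\partial_\beta$.

The two equations for $F$ now say that it is constant along the fibers of $(\alpha-\beta\epsilon,\mu)$. These fibers are connected over a coordinate box, which proves Eq. (12).

*The manifold of states.* The $v$-gradients of $\int f\,dx$, $A$ and $\Gamma_j$ are $-\beta[f_\theta]$, $-\beta[\theta f_\theta]$ and $-\beta[f_{\mu_j}]$. Near a regular state they form a basis of $L$. Hence normalization defines a hypersurface $\mathcal N$ in the space of all $(v,\lambda)$, and
$$\Pi=(A,\mu,\Gamma):\mathcal N\to\mathbb R^{2k-3}$$
is a submersion. The manifold $M$ has codimension $k-2$ in $\mathcal N$. Differentiating Eq. (13) gives
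$$-\beta\omega=\int\theta\,dP\,dx=\Pi^*\chi,\qquad\chi=dA+\sum_j\Gamma_j\,d\mu_j.\tag{24}$$

The form $d\chi$ is nondegenerate on the $(2k-4)$-dimensional space $\ker\chi$. Since $\omega=T\,dS$, the image of $\ker\omega$ under $d\Pi$ is an isotropic subspace of it, and so has dimension at most $k-2$. Thus $\Pi|_M$ has rank at most $k-1$. By the Lemma, locally $M=\Pi^{-1}(\Sigma)$ with $\dim\Sigma=k-1$. By Eq. (24), $S$ is constant on the local fibers of $\Pi|_M$, and $\chi|_\Sigma=t\,dS$ with $t\ne0$.

What remains is the standard construction of a generating function [22]. A tangent space to a level set of $S$ in $\Sigma$ projects isomorphically onto a Lagrangian subspace of $(\mu,\Gamma)$-space. On any Lagrangian subspace, $(\mu_j)_{j\notin J}$ and $(\Gamma_j)_{j\in J}$ are coordinates for some $J$ [22]. Together with $S$, they are local coordinates on $\Sigma$. The function $h=A+\sum_{j\in J}\mu_j\Gamma_j$ satisfies
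$$dh=t\,dS-\sum_{j\notin J}\Gamma_j\,d\mu_j+\sum_{j\in J}\mu_j\,d\Gamma_j,$$
which is Eq. (14).

Conversely, Eqs. (14) and (24) give $-\beta\omega=h_S\,dS$. ∎

**Theorem 5.** *Assume (A1)–(A3), with an energy interval that is unbounded above, and take $g=\int_{-\infty}^\theta f$. Near a regular state the following hold.*

*(a) If $k=2$, the ensemble is an orthode if and only if $F$ is a $q$-exponential with fixed $q$.*

*(b) If $F$ is not a $q$-exponential at this state, the ensemble is an orthode if and only if $k\ge3$, $F$ has the form (16), and $M$ is given by normalization and the condition that $(m,\mu;\,Z/C,\,C_j/C)$ lie on a Lagrangian submanifold of $\mathbb R^{2k-4}$.*

*(c) If $k\ge3$ and $F$ is a $q$-exponential at all nearby states, then $k=3$ and we may take $f=(1+\mu\theta)^{1/\mu}$. The ensemble is an orthode if and only if $M$ is given by normalization and a curve in the $(\mu,\zeta)$ plane, where*
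$$\zeta=\frac{\Gamma}{1+\mu A}-\frac{\partial}{\partial\mu}\frac{\log(1+\mu A)}{\mu}\bigg|_A .$$

*These cases cover an open dense set of states of every orthode.*

**Proof of Theorem 5.** Suppose that $\omega=\tau\,dS$. Then Theorem 4 applies, and Eq. (15) gives $[F]|_V=-d\tau|_V=-\tau\sigma|_V$. By (23) and (A2), $F$ also lies in the span of the $F_b$. As before, there is a smooth vector field $R$ with $RF=F$, and it commutes with $X$ and $Y$.

The field $R$ is a combination of $X$ and $Y$ at $\lambda$ exactly when $F=(r\epsilon+r')F_\epsilon$ for some constants $r,r'$. This equation characterizes the $q$-exponentials. For $f=(1+r\theta)^{1/r}$ we have $g=f+r(\theta f-g)$, and hence
$$\beta\tau=1+rA.\tag{25}$$

(a) For $k=2$, the field $R$ must be a combination of $X$ and $Y$. So the single profile $f$ in Eq. (12) is a $q$-exponential. Conversely, Eqs. (24) and (25) give $\omega/\tau=-dA/(1+rA)$, which is closed.

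(b) For an orthode, $X,Y,R$ are now independent. Their flows give coordinates as before, with $R=-Z\partial_Z$, and Eq. (16) follows. On $\mathcal N$ we have $Z=\int f\,dx$, $\tau=C/(\beta Z)$ and
$$-\beta\omega=dm-\frac1Z\Big(dC-\sum_jC_j\,d\mu_j\Big).$$
This proves Eq. (17).

Parametrize $\mathcal N$ by $(v,\alpha,\beta,\mu)$. The $v$-gradients of $Z$, $mZ$, $C$ and $C_j$ are $-\beta$ times $[f_\theta]$, $[\theta f_\theta+f]$, $[f]$ and $[f_{\mu_j}]$. They form a basis of $L$. Hence $(m,\mu;Z/C,C_j/C)$ is a submersion from $\mathcal N$ to $\mathbb R^{2k-4}$.

By Eq. (17), $\omega/\tau$ is closed exactly when the symplectic form pulls back to zero on $M$. In that case the rank on $M$ is at most $k-2$. By the Lemma, $M$ is the preimage of an isotropic submanifold of dimension $k-2$, which is Lagrangian. The converse follows from Eq. (17).

(c) The $q$-exponentials form a three-parameter family, so (A1) gives $k=3$ and the stated coordinates. By Eqs. (24) and (25),
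$$\frac\omega\tau=-d\,\frac{\log(1+\mu A)}{\mu}-\zeta\,d\mu .$$
This is closed exactly when $(\mu,\zeta)$ has rank at most one on $M$. The map $(\mu,\zeta)$ is a submersion on $\mathcal N$, because $\Pi$ is one and $\partial\zeta/\partial\Gamma\ne0$. Since $M$ has codimension one, the Lemma applies.

Finally, the states at which $F$ is a $q$-exponential form a closed set. Its boundary is nowhere dense, and cases (a)–(c) cover all other regular states. ∎

**Theorem 6.** *Let $u$ be a proper solution, with $\Lambda,u$ analytic on $(0,1)$, and let $W\ge5$. For $\beta>0$, let $\tau=C/(\beta Z)$ be the kinetic temperature (15) of the escort distribution. Then $\omega/\tau$ is closed on the open simplex if and only if $u$ satisfies an equation (7) with $\delta=0$. Equivalently, $P_i$ is a $q$-exponential of $\epsilon_i$.*

**Proof of Theorem 6.** By Eq. (6), $\omega/\tau=d\log C-(Z/C)\,dm$.

Suppose that $u$ satisfies an equation with $\delta=0$. Then $\gamma\ne0$, and $\ell(\Lambda)$ has no zero. Integration from zero gives $\ell(m)Z+\kappa C=0$. So $Z/C$ is a function of $m$, and $\omega/\tau$ is closed.

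Conversely, suppose that $\omega/\tau$ is closed and that the given equation has $\delta\ne0$. By Eq. (8), $\delta/Z=\ell(m)+\kappa C/Z$. Thus $Z$, $mZ$ and $C$ are functions of $m$ and $C/Z$, and $dm\wedge d(C/Z)=0$.

The matrix (18) therefore has rank at most two everywhere. It follows that $\Lambda u'$, $u'$ and $u\Lambda'$ are linearly dependent, which is Eq. (7) with $\delta=0$. The solutions of that equation are $u\propto|a+\nu\Lambda|^{-\gamma/\nu}$, or $u\propto e^{-\gamma\Lambda/a}$ for $\nu=0$. These are the $q$-exponentials of $\Lambda(p_i)=\alpha-\beta\epsilon_i$. ∎
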